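# COHERENCE DETERMINES THE SAMPLE COMPLEXITY OF LEARNING ENTRY-WISE REGULARIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The unrolled sparse recovery algorithm PLISA learns one regularization parameter for each of $d$ coordinates, and its generalization bound calls for about $d$ training problems. Yet each $s$-sparse problem tests $s$ of these parameters at once. We ask whether $d/s$ problems are enough. For sparse linear regression, the answer depends on the coherence $\mu$ of the designs, a quantity absent from the recovery guarantee. When $s\mu$ exceeds a constant, the minimax rate for learning entry-wise $\ell_1$ regularization from $m$ problems is $\sqrt{d\min\{1,s\mu^2\}/m}$, up to logarithmic and $s^{o(1)}$ factors. The upper bound simulates the algorithm from a small random subset of its parameters. The lower bound hides a Reed–Muller codeword in the optimal parameters. It holds for every learner, on noiseless problems whose Gram matrices are arbitrarily close to the identity.

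## 1 INTRODUCTION

When similar sparse recovery problems are solved many times, the hyperparameters of the solver can be learned from past problems. Chen, Sun & Song (2022) proposed PLISA for this purpose. Its most important learnable component, according to their ablation study, is a separate regularization parameter for every entry of the unknown vector. They bound its generalization gap by a quantity of order $\sqrt{d\log m/m}$, where $d$ is the dimension and $m$ is the number of training problems.

This bound counts parameters, and treats each training problem as one scalar observation. With an orthogonal design, however, an $s$-sparse problem splits into $s$ scalar problems, each involving a different parameter. PLISA is analyzed under a sparse eigenvalue condition, which makes a design behave like an orthogonal one for the purpose of recovery. This suggests two questions.

1. **Sufficiency:** Can $d$ regularization parameters be learned from far fewer than $d$ problems when the designs are correlated?
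2. **Necessity:** Is the sparse eigenvalue condition enough for such a saving? If not, what is needed?

We answer both in terms of the coherence $\mu$ and the effective dimension

$$D:=\frac{d\,r}{s},\qquad r:=\min\{s,\ \max\{1,s^2\mu^2\}\}.\tag{1}$$

**1. Fewer problems than parameters.** The generalization gap is $\widetilde O(\sqrt{D/m})$ for every problem distribution. In particular, $\widetilde O(d/s)$ problems suffice when $\mu\le1/s$.

**2. A matching lower bound.** No learner beats $\sqrt{D/m}$ by more than a factor $r^{o(1)}$. This holds for any fixed restricted isometry constant, however small. For $n\times d$ designs of nearly optimal coherence, recovery needs only about $s\log d$ observations, whereas the full saving in learning needs about $s^2$.

**3. A connection to coding theory.** A weighted Lasso with an almost orthogonal design can act as a local decoder, which reads an error-correcting code stored in its regularization parameters. Coherence limits the length of the code to about $r$.

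## 2 LEARNING ENTRY-WISE REGULARIZATION

A problem is a triple $z=(X,Y,\beta^*)$ with $X\in\mathbb R^{n\times d}$ and loss $L_n(\beta)=\|Y-X\beta\|_2^2/(2n)$. Write $G=X^\top X/n$ and $\xi=-\nabla L_n(\beta^*)$. The design and the number $n$ may vary between problems.

### 2.1 A BRIEF REVIEW OF PLISA

Let $\mathcal T$ denote entry-wise soft-thresholding. Numbering the layers consecutively, PLISA starts at $\beta^0=0$ and computes

$$\beta^{t+1}=\mathcal T_{\alpha_t\lambda^t}\Big(\beta^t-\alpha_t\big[\nabla L_n(\beta^t)+\nabla Q_{w_t}(\lambda^t,\beta^t)\big]\Big),\qquad \lambda_j^t=\max\{a_j^t|\nabla_jL_n(0)|,\ b_j^t\}.\tag{2}$$

Here $Q_w$ is the concave part of a mixture of the $\ell_1$, MCP and SCAD penalties with weights $w$. It is separable and linear in $w$. Its scalar derivative $Q'_w(\lambda,\cdot)$ is bounded by $\lambda$, is 1-Lipschitz in $\lambda$, and has slopes in an interval $[-c_w,0]$ (Chen et al., 2022, Appendix B).

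In PLISA, $\alpha_t$, $w_t$ and $b^t=\lambda$ are shared by all layers, and $a^t$ decays geometrically. With the $\ell_1$ penalty, the target of the iteration is the weighted Lasso

$$\widehat\beta(\lambda;z)=\arg\min_\beta\ L_n(\beta)+\sum_j\lambda_j|\beta_j|.$$

We study this estimator first and return to (2) in Section 5.

### 2.2 PROBLEM SPACE

Fix constants $0<\rho_-<1<\rho_+$ and put $\kappa=\rho_+/\rho_-$. We say that $G$ satisfies $\mathrm{SE}(k)$ if every principal submatrix of size at most $k$ has its spectrum in $[\rho_-,\rho_+]$. The coherence of $G$ is $\max_{j\ne k}|G_{jk}|$. The parameter space is $\Theta=[\lambda_{\min},2\lambda_{\min}]^d$.

**Definition 2.1** (Problem space). For $1\le s\le d$, the space $\mathcal P(s,\mu)$ consists of all problems such that

- (a) $\|\beta^*\|_0\le s$;
- (b) $G$ satisfies $\mathrm{SE}(1100\kappa^3s)$;
- (c) $8\|\xi\|_\infty\le\lambda_{\min}$;
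- (d) $G$ has coherence at most $\mu$.

Conditions (a)–(c) follow those of Chen et al. (2022), with a larger constant in (b). They imply that $\widehat\beta$ is unique and has squared error $O(s\lambda_{\min}^2)$, whatever the coherence (Lemma D.1).

### 2.3 LEARNING-TO-LEARN SETTING

We measure the loss in units of this statistical error:

$$\ell(\lambda;z)=\frac{\|\widehat\beta(\lambda;z)-\beta^*\|_2^2}{s\lambda_{\min}^2}.$$

For a distribution $\mathbb P$ on $\mathcal P(s,\mu)$, let $\mathcal L_{gen}$ be the expected loss and $\mathcal L_{train}$ its average over $m$ independent problems. The **generalization gap** and the **minimax excess risk** are

$$\mathfrak G_m=\sup_{\mathbb P}\mathbb E\sup_{\lambda\in\Theta}|\mathcal L_{gen}(\lambda)-\mathcal L_{train}(\lambda)|,\qquad \mathfrak M_m=\inf_{\widehat\lambda}\sup_{\mathbb P}\Big[\mathbb E\mathcal L_{gen}(\widehat\lambda)-\min_\Theta\mathcal L_{gen}\Big].$$

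The infimum is over all randomized learners that see the training problems, including their true parameters, and return a point of $\Theta$. Empirical risk minimization shows that $\mathfrak M_m\le\mathfrak G_m$.

## 3 GENERALIZATION ANALYSIS

### 3.1 FIRST MAIN RESULT: UPPER BOUND

**Theorem 3.1** (Generalization gap). *There is a constant $C$, depending only on $\rho_\pm$, such that for all $d,s,\mu,m$,*

$$\mathfrak M_m\le\mathfrak G_m\le C\log^3(2md)\sqrt{D/m}.$$

*See Appendix B for the proof.*

**Impact of coherence.** In one layer, coordinate $j$ sees the others only through the sum $\sum_{k\ne j}G_{jk}(\beta_k-\beta_k^*)$. If each term is sampled with probability $\pi$, the resulting estimate has variance $O(\mu^2s\lambda_{\min}^2/\pi)$. A sampling rate of about $r/s$ therefore suffices.

**Impact of convergence.** The layers are contractive on sparse vectors, so only logarithmically many of them need to be simulated. As a result, about $D$ of the $d$ parameters determine the losses on all training problems.

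## 4 MINIMAX ANALYSIS

Could a better argument replace coherence by a spectral condition? The next result rules this out.

### 4.1 SECOND MAIN RESULT: LOWER BOUND

**Theorem 4.1** (Minimax lower bound). *There are an absolute constant $C$ and a constant $r_0=r_0(\rho_\pm)$ such that, if $r\ge r_0$, then for every $m$,*

$$\mathfrak M_m\ge e^{-C\sqrt{\log r\,\log\log r}}\ \min\{1,\sqrt{D/m}\}.\tag{3}$$

*Moreover, for every $\eta\in(0,1)$ and $r\ge r_0(\rho_\pm,\eta)$,*

$$\mathfrak M_m\ge(\log r)^{-C/\eta}\ \min\{1,\sqrt{Dr^{-\eta}/m}\}.\tag{4}$$

*The hard problems are noiseless. Their Gram matrices have unit diagonal and satisfy $\|G-\mathrm{Id}\|_{op}\to0$ as $r\to\infty$. See Appendix C for the proof.*

Take $\mu=s^{-1/2}$ in (4). It follows that, under sparse eigenvalue conditions alone, no learner reaches excess risk $\varepsilon$ from $ds^{-c}\,\mathrm{poly}(\log d,1/\varepsilon)$ problems, for any $c>0$.

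The two theorems can also be stated in terms of the number of observations. Random sign matrices have coherence $O(\sqrt{\log d/n})$, which is optimal up to the logarithm when $n\le d/2$.

**Corollary 4.1** (Problems versus observations). *There are constants $C_1,C_2$ with the following property. Let $d\ge2$, $C_2s\log d\le n\le s^2$ and $\mu=C_1\sqrt{\log d/n}$, and restrict $\mathcal P(s,\mu)$ to designs with $n$ rows. Then $\mathfrak M_m$ and $\mathfrak G_m$ both equal*

$$\min\Big\{1,\sqrt{\frac{ds}{mn}}\Big\}$$

*up to a factor $s^{o(1)}\mathrm{polylog}(md)$.*

In this range, what matters is the total number $mn$ of training observations, which must reach about $ds$.

## 5 EXTENSION TO FINITE DEPTH AND NONCONVEX PENALTIES

The upper bound extends to the network (2), even when every layer has its own parameters $(\alpha_t,w_t,a^t,b^t)$.

**Theorem 5.1** (Any depth). *Fix $g>0$, $c_0\ge1$ and $\Lambda>0$. Consider a set of problems and a set of parameter sequences for $L$ layers of (2). Assume that, for all of them,*

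- *(i) $0<\alpha_t\le1/\rho_+$, $\alpha_t(\rho_--c_{w_t})\ge g$, $a^t\in[0,1]^d$ and $b^t\in[0,\Lambda]^d$;*
- *(ii) $\|\xi\|_\infty\le\Lambda$, and $G$ satisfies $\mathrm{SE}(12c_0s/g^2)$ and has coherence at most $\mu$;*
- *(iii) $\|\beta^t-\beta^*\|_0\le c_0s$ and $\|\beta^t-\beta^*\|_2\le\Lambda\sqrt s$ for $0\le t\le L$;*
- *(iv) $\|\beta^*\|_\infty\le\Lambda$ and $\|\nabla L_n(0)\|_\infty\le\Lambda$.*

*Then the generalization gap of the loss $\|\beta^L-\beta^*\|_2^2/(s\Lambda^2)$ is at most $C\log^3(2md)\sqrt{D/m}$, where $C$ depends only on $\rho_\pm,g,c_0$. See Appendix B for the proof.*

The bound does not depend on $L$, although there are about $2dL$ parameters. Condition (iii) is the property of the iterates on which the analysis of Chen et al. (2022) rests. We keep it as a hypothesis, because their Lemma G.4 derives it under an additional condition on the ratios of the thresholds. Theorem 3.1 needs no such hypothesis.

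## 6 RELATED WORK

The closest work is Chen et al. (2022), whose bound comes from covering the whole parameter space. Schnoor et al. (2021) give bounds for a broad class of unrolled networks, again with sample complexity linear in the number of parameters. Shultzman et al. (2023) give norm-based bounds for learned weight matrices with a fixed threshold. Coherence appears in convergence analyses of unrolled networks (Liu et al., 2019). We do not know of an earlier result in which it determines the number of training problems.

Data-driven tuning is usually analyzed through pseudo-dimension (Balcan et al., 2022). Le et al. (2026) cover multi-dimensional weights in this way. Pseudo-dimension cannot detect the effect in Theorem 3.1, since $d$ one-sparse problems with orthogonal designs are already shattered. Wang & Honorio (2021) study the different goal of recovering a support shared by many tasks.

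Our proofs borrow several ideas. The link between locally decodable codes and large Rademacher averages is due to Briët, Naor & Regev (2012) and Briët, Dvir & Gopi (2017). Decoding Reed–Muller codes along lines is classical (see Trevisan, 2004). The new steps are to realize the decoder inside a Lasso of prescribed coherence, and to turn it into a lower bound for all learners. The sampling in our upper bound follows Maurey's empirical method (Pisier, 1981) and the argument of Katz & Trevisan (2000). Its use of a relaxed sparsity level resembles Jain et al. (2014).

## 7 DISCUSSION

Sparse eigenvalues control the recovery error of entry-wise regularization, while coherence controls the cost of learning it. The factor $r^{o(1)}$ in (3) comes from the locality and rate of the code, and we do not determine the sample complexity at a fixed constant accuracy. The lower bound concerns the $\ell_1$ penalty and worst-case distributions of designs. A single shared design, and losses other than least squares, remain open.

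## A LIST OF NOTATIONS

1. $\circ$ is the entry-wise product, $\mathbf 1$ is the all-ones vector, and $t_+=\max\{t,0\}$.
2. $x_S$ is the restriction of $x$ to $S$, and $\bar x$ is the mean of the entries of $x$.
3. In Appendix B, the constants $c,C,C_i$ depend only on $\rho_\pm,g,c_0$.
4. Symbols introduced in an appendix are local to it.

## B GENERALIZATION ANALYSIS: PROOF OF THEOREMS 3.1 AND 5.1

We treat the two theorems together. For Theorem 3.1, the constant sequence $\beta^t=\widehat\beta(\lambda;z)$ satisfies the recursion (2) with $\alpha_t=1/\rho_+$, $Q=0$, $a^t=0$ and $b^t=\lambda$. By Lemma D.1, conditions (i)–(iii) hold with

$$g=1/\kappa,\qquad c_0=85\kappa,\qquad \Lambda=16\lambda_{\min}/\rho_-.$$

We call this the *stationary case*. In it we take $L$ as large as needed, and we do not use (iv).

Rescale so that $\Lambda=1$. Put $h^t=\beta^t-\beta^*$, $\bar s=c_0s$ and $\mathsf L=\log(2md)$.

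**Lemma B.1** (Covering number). *Fix $m$ problems and $\varepsilon\in[m^{-1/2},1]$. As the parameters vary, the vectors of the $m$ losses $\|h^L\|_2^2/s$ have an $\ell_\infty$-cover of radius $C\varepsilon$ and log-cardinality at most $CD\mathsf L^4/\varepsilon^2$.*

The losses lie in $[0,1]$ and $D\ge1$. By symmetrization and Dudley's integral, the lemma bounds the gap by

$$\frac C{\sqrt m}+\frac C{\sqrt m}\int_{m^{-1/2}}^1\frac{\sqrt D\,\mathsf L^2}{\varepsilon}\,d\varepsilon\le C\mathsf L^3\sqrt{D/m}.$$

This proves both theorems.

*Proof of Lemma B.1.* Let $E$ be the off-diagonal part of $G$. A layer can be written as $h_j^{t+1}=\Psi_j^t(h_j^t,(Eh^t)_j)$, where

$$\Psi^t_j(h,u)=\mathcal T_{\alpha_t\lambda^t_j}\Big(\beta_j^*+h-\alpha_t\big[G_{jj}h+u-\xi_j+Q'_{w_t}(\lambda_j^t,\beta_j^*+h)\big]\Big)-\beta_j^*.$$

**Step 1: an entry-wise bound.** Since $\|h^t\|_1\le\sqrt{c_0}\,s$,

$$|h_j^{t+1}|\le(1-\alpha_t\rho_-)|h_j^t|+\alpha_t(\sqrt{c_0}\,s\mu+3).$$

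Hence $\|h^t\|_\infty\le(\sqrt{c_0}\,s\mu+3)/\rho_-$. This follows by induction from (iv), or by setting $h^{t+1}=h^t$ in the stationary case. We also have $\|h^t\|_\infty\le\sqrt s$. Together these give $\|h^t\|_\infty\le C_0\sqrt r$.

**Step 2: the simulation.** Fix the parameters. Round each of them to a grid of mesh $\varepsilon/d^2$ in its range, and let $\widetilde\Psi^t_j$ be the rounded maps. Put

$$K=\lceil(2/g)\log(1/\varepsilon)\rceil,\quad t_1=(L-K)_+,\quad k=\lceil4\bar s/g^2\rceil,\quad \pi=\min\Big\{1,\frac{C_1r\mathsf L}{s\varepsilon^2}\Big\}.$$

Draw independent sets $\Omega_{t_1},\dots,\Omega_L\subseteq[d]$, each containing every index independently with probability $\pi$.

If $t_1>0$, start with $\tilde h^{t_1}=0$ and $e_{t_1}=\sqrt s$. If $t_1=0$, start with $\tilde h^0=-\beta^*$ and $e_0=0$. With $C_2$ fixed in Step 3, define the deterministic numbers

$$\tau_t=C_2\varepsilon+e_t/\sqrt k,\qquad e_{t+1}=(1-g/2)e_t+2C_2\varepsilon\sqrt{\bar s+k}.$$

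Then $e_t\le C\sqrt s$ for all $t$, and $e_L\le C\varepsilon\sqrt s$. The simulation computes

$$\tilde u_j^t=\frac1\pi\sum_{l\in\Omega_t}E_{jl}\tilde h_l^t,\qquad \tilde h_j^{t+1}=\mathrm{clip}\Big(\mathcal T_{\tau_t}\big(\widetilde\Psi_j^t(\tilde h_j^t,\tilde u_j^t)\big)\Big),$$

where clip is the projection onto $[-C_0\sqrt r,C_0\sqrt r]$. Its output is $\tilde\ell=(\pi s)^{-1}\sum_{j\in\Omega_L}(\tilde h_j^L)^2$.

**Step 3: stability.** Consider the statement

$$\textbf{Statement}(t):\qquad\|\tilde h^t-h^t\|_0\le\bar s+k\quad\text{and}\quad\|\tilde h^t-h^t\|_2\le e_t.$$

It holds at $t_1$. We show that it passes from $t$ to $t+1$ whenever $\|\tilde u^t-E\tilde h^t\|_\infty\le\varepsilon$.

Let $v_j=\widetilde\Psi_j^t(\tilde h^t_j,\tilde u^t_j)-h_j^{t+1}$. Clipping gives $\|G\tilde h^t\|_\infty\le Cd^{3/2}$, so rounding changes each value of $\Psi_j^t$ by at most $C\varepsilon$. Soft-thresholding is 1-Lipschitz. Hence, for a suitable $C_2$,

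$$|v_j|\le|f_j|+C_2\varepsilon,\qquad f=\big(\mathrm{Id}-\alpha_t(G+R)\big)(\tilde h^t-h^t),$$

where $R$ is the diagonal matrix of difference quotients of $Q'_{w_t}$, with entries in $[-c_{w_t},0]$.

Since $2(\bar s+k)\le12\bar s/g^2$, conditions (i) and (ii) give

$$\|f_S\|_2\le(1-g)e_t\qquad\text{whenever }|S|\le\bar s+k.$$

Let $S$ be the union of the support of $h^{t+1}$ and the indices of the $k$ largest $|f_j|$. Outside $S$ we have $|f_j|\le e_t/\sqrt k$. There $|v_j|\le\tau_t$, and so $\tilde h_j^{t+1}=0=h_j^{t+1}$.

On $S$, Step 1 shows that clipping cannot increase the error. The error in entry $j$ is therefore at most $|v_j|+\tau_t\mathbb 1\{h_j^{t+1}\ne0\}$. Using $\sqrt{\bar s/k}\le g/2$,

$$\|\tilde h^{t+1}-h^{t+1}\|_2\le(1-g)e_t+C_2\varepsilon\sqrt{\bar s+k}+\tau_t\sqrt{\bar s}\le e_{t+1}.$$

**Step 4: sampling error.** If $\pi=1$, there is no sampling error. Otherwise $r<s$, and so $\mu\le\sqrt r/s$.

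The vector $\tilde h^t$ is independent of $\Omega_t$. Under Statement$(t)$ it satisfies $\|\tilde h^t\|_2\le C\sqrt s$ and $\|\tilde h^t\|_\infty\le C_0\sqrt r$. Conditionally on the earlier sets, each $\tilde u_j^t$ is thus a sum of independent terms bounded by $Cr/(s\pi)$, with total variance at most $Cr/(s\pi)$. The same two bounds hold for $\tilde\ell$.

By Bernstein's inequality, each sum deviates from its conditional mean by more than $\varepsilon$ with probability at most $2e^{-cC_1\mathsf L}$. Also, $|\Omega_t|>2\pi d$ has probability at most $e^{-\pi d/3}\le e^{-C_1\mathsf L/3}$. Across the $m$ problems there are at most $Cmd\mathsf L$ such events.

For large $C_1$, some choice of sets therefore has all $|\Omega_t|\le2\pi d$ and gives $\big|\tilde\ell-\|h^L\|_2^2/s\big|\le C\varepsilon$ on all $m$ problems.

**Step 5: counting.** For a given problem, $\tilde h_j^t$ depends only on the earlier values $\tilde u_j^{t'}$ and on the rounded $\alpha,w,a_j,b_j$ of the simulated layers. By induction on $t$, the vectors $\tilde u^t$ and the output $\tilde\ell$ are determined by

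- the sets $\Omega_t$,
- the rounded $\alpha,w$ of the simulated layers, and
- the rounded $a_j,b_j$ of those layers for $j\in\bigcup_t\Omega_t$.

Each index or rounded number takes $C\mathsf L$ bits. The total is at most $C(K+1)^2\pi d\,\mathsf L\le CD\mathsf L^4/\varepsilon^2$ bits. The possible output vectors form the cover. $\square$

## C MINIMAX ANALYSIS: PROOF OF THEOREM 4.1

**Theorem C.1.** *Let $q\ge512$ be a power of two with $[1-2/q,1+2/q]\subseteq[\rho_-,\rho_+]$. Let $\nu$ be an integer with $2\le\nu\le q$ and $16q^{\nu+2}\le r$, and put $k=\binom{q+\nu-2}{\nu-1}$. Then*

$$\mathfrak M_m\ge\frac1{128q^{16}}\min\Big\{1,\sqrt{k\lfloor d/s\rfloor/m}\Big\}.$$

*The problems used are noiseless, with $G_{jj}=1$ and $\|G-\mathrm{Id}\|_{op}\le2/q$.*

*Proof of Theorem 4.1.* Given $q$, take the largest $\nu$ with $16q^{\nu+2}\le r$. Then

$$k\ge\frac{q^{\nu-1}}{(\nu-1)!}\ge\frac{r}{16q^4\nu^\nu}.$$

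For (3), let $q$ be the least power of two above $\exp\sqrt{\log r\log\log r}$. Then $\nu\log\nu\le\sqrt{\log r\log\log r}$. For (4), let $q$ be the least power of two above $(\log_2r)^{1/\eta}$. Then $\nu\le q^\eta$, so $\nu^\nu\le r^\eta$. In both cases Theorem C.1 applies for large $r$ and gives the claim. $\square$

The rest of this appendix proves Theorem C.1. We scale so that $\lambda_{\min}=1$.

### C.1 A FAMILY OF PROBLEMS

Put $N=q^\nu$, $\delta=1/q$ and $\tau=3/4$. Let $B$ be the largest even integer with $(q^2+2)NB\le s$, and put $p=NB$. Since $16q^2N\le s$, we have $B\ge2$ and $p\ge s/(4q^2)$.

Choose $\lfloor d/s\rfloor$ disjoint blocks of coordinates. Each block has three parts $A,I,J$, with $|A|=q^2p$ and $|I|=|J|=p$. The parameters on $I$ will store a codeword and the coordinates in $J$ will read it. The part $A$ keeps the best value of $\lambda_I$ away from the boundary of $\Theta$.

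Index both $I$ and $J$ by $\mathbb F_q^\nu\times[B]$. Fix $v\in\{\pm1\}^B$ with zero sum, and define $V\in\mathbb R^{p\times N}$ by $(Vx)_{a,l}=v_lx_a$. Let $H$ be an orthogonal $N\times N$ Hadamard matrix, with entries $\pm N^{-1/2}$, and put $U=VH$. Then

$$U^\top U=V^\top V=B\,\mathrm{Id},\qquad U^\top\mathbf 1=V^\top\mathbf 1=0.$$

Let $W\in\mathbb R^{N\times N}$ have operator norm and row $\ell_1$-norms at most 1. Define a problem $z_W$ on one block as follows. Its Gram matrix has unit diagonal, and its only other nonzero entries are

$$G_{JI}=G_{IJ}^\top=\frac\delta BVWU^\top,\qquad G_{IA}=G_{AI}^\top=\frac\tau{|A|}\mathbf 1\mathbf 1^\top.$$

Set $\beta^*=4\sqrt s$ on $A\cup I$, $\beta^*=1$ on $J$, and $\beta^*=0$ elsewhere. Take $X=\sqrt d\,G^{1/2}$ and $Y=X\beta^*$.

We have $\|G-\mathrm{Id}\|_{op}\le\delta+\tau\delta\le2/q$. The coherence is at most

$$\max\Big\{\frac{\delta}{B\sqrt N},\ \frac\tau{|A|}\Big\}\le\frac{4q\sqrt N}s\le\mu.$$

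Thus $z_W\in\mathcal P(s,\mu)$.

**The loss.** The estimator vanishes outside the block. Inside it, $h=\beta^*-\widehat\beta$ satisfies $Gh=\lambda\circ\zeta$ with $\zeta\in\partial\|\widehat\beta\|_1$. Hence $\|h\|_2<4\sqrt s$, which forces $\zeta=1$ on $A\cup I$.

Use the orthogonal decompositions

$$\lambda_A=t\mathbf 1+\lambda_A^\perp,\quad\lambda_I=u\mathbf 1+Ux+\lambda_I^\perp,\quad h_A=\bar h_A\mathbf 1+h_A^\perp,\quad h_I=\bar h_I\mathbf 1+Uy+h_I^\perp,$$

and write $b=\widehat\beta_J$. The optimality conditions become

$$h_A^\perp=\lambda_A^\perp,\qquad h_I^\perp=\lambda_I^\perp,\qquad\bar h_A+\tau\delta^2\bar h_I=t,\qquad\tau\bar h_A+\bar h_I=u,$$

together with

$$y=x+\frac\delta BW^\top V^\top b,\qquad b=\mathcal T_{\lambda_J}(\mathbf 1+\delta VWy).\tag{5}$$

Therefore $\|h\|_2^2=\Phi(\lambda)+\psi_W(x,\lambda_J)$, where

$$\Phi=\|\lambda_A^\perp\|_2^2+\|\lambda_I^\perp\|_2^2+|A|\,\frac{\delta^2(u-\tau t)^2+(t-\tau\delta^2u)^2}{(1-\tau^2\delta^2)^2},\qquad\psi_W=B\|y\|_2^2+\|\mathbf 1-b\|_2^2.$$

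For fixed $t$, the last term of $\Phi$ is minimized at $u=u_*t$, where $u_*=2\tau/(1+\tau^2\delta^2)\in[1.4,1.5]$. The minimum is proportional to $t^2$, and $t\ge1$ on $\Theta$. So $\Phi$ takes its minimum over $\Theta$ whenever

$$\lambda_A=\mathbf 1,\qquad\lambda_I=u_*\mathbf 1+Ux,\qquad\|Hx\|_\infty\le0.4.\tag{6}$$

**Basic properties.** The system (5) is a contraction in $y$. It therefore defines $\psi_W(\omega)$ for every $\omega=(x,\lambda_J)\in\mathbb R^N\times[1,2]^J$. Give such pairs the norm $\|\omega\|^2=B\|x\|_2^2+\|\lambda_J\|_2^2$. The differences between two solutions of (5) satisfy

$$\sqrt B\|\Delta y-\Delta x\|_2\le\delta\|\Delta b\|_2,\qquad\|\Delta b\|_2\le\|\Delta\lambda_J\|_2+\delta\sqrt B\|\Delta y\|_2.$$

Consequently,

$$\|\Delta(y,b)\|\le2\|\Delta\omega\|,\qquad\|\Delta\omega\|\le2\|\Delta(y,\lambda_J)\|.\tag{7}$$

At $x=0$ the solution is $y=0$, $b=0$, and $\psi_W=p$. Hence (7) gives

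$$\psi_W(\omega)\le4p\qquad\text{whenever }B\|x\|_2^2\le p/4.\tag{8}$$

This covers every $\lambda\in\Theta$, because $Ux$ is an orthogonal projection of $\lambda_I-\frac32\mathbf 1$.

Finally, for $\gamma\in\{\pm1\}^N$ write $\gamma\omega=(\gamma\circ x,\lambda_J)$. Substituting $\gamma\circ y$ for $y$ in (5) shows that

$$\psi_{W\mathrm{diag}(\gamma)}(\omega)=\psi_W(\gamma\omega).$$

### C.2 FORCING A SIGN VECTOR

Put $t_0=\delta/(2+\delta^2)$ and $x_0=(1-\delta^2/2)t_0$, and let $\mathcal O=\{(x_0\gamma,\mathbf 1):\gamma\in\{\pm1\}^N\}$.

**Lemma C.1** (Quadratic growth). *The function $\|\lambda_J\|_2^2+\psi_{\mathrm{Id}}(\omega)$ takes a constant value $c_*$ on $\mathcal O$, and is everywhere at least $c_*+\frac14\mathrm{dist}(\omega,\mathcal O)^2$.*

*Proof.* For $\lambda\ge1$ we have $\mathcal T_\lambda(1+w)\le w_+$, with equality when $\lambda=1$ and $w\ge-2$. Half of the entries of $v$ have each sign. Hence

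$$\psi_{\mathrm{Id}}\ge B\sum_af(|y_a|),\qquad f(t)=t^2+\tfrac12+\tfrac12(1-\delta t)_+^2.$$

The function $f(t)-t^2$ is convex and $f'(t_0)=0$, so $f(t)\ge f(t_0)+(t-t_0)^2$. Also $\|\lambda_J\|_2^2\ge p+\|\lambda_J-\mathbf 1\|_2^2$.

Put $c_*=p+pf(t_0)$ and let $\gamma$ be a sign vector of $y$. The function in the lemma is then at least $c_*+\|(y-t_0\gamma,\lambda_J-\mathbf 1)\|^2$.

At $\omega=(x_0\gamma,\mathbf 1)$, the solution of (5) is $y=t_0\gamma$, $b=(\delta Vy)_+$, and the function equals $c_*$. The second inequality of (7) finishes the proof. $\square$

### C.3 READING A PARITY

Let $u_1,\dots,u_k\in\mathbb F_q^\nu$ be the directions in Lemma D.2. Let $\mathcal M_i$ be the partition of $\mathbb F_q^\nu$ into the $N/q$ lines with direction $u_i$. Let $\Pi_i$ be the orthogonal projection that averages a vector over each of these lines.

For $W=\Pi_i$, the system (5) splits into one system per line. Thus $\psi_{\Pi_i}=\sum_{e\in\mathcal M_i}\phi_e$, where $\phi_e(\omega)$ depends only on the entries of $\omega$ belonging to the line $e$. With $\gamma$ uniform on $\{\pm1\}^N$, define

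$$\chi_e(\gamma)=\prod_{a\in e}\gamma_a,\qquad\widehat\phi_e(\omega)=\mathbb E_\gamma[\chi_e(\gamma)\phi_e(\gamma\omega)].$$

For every sign vector $c$,

$$\widehat\phi_e(c\omega)=\chi_e(c)\widehat\phi_e(\omega).\tag{9}$$

**Lemma C.2** (Parity signal). *If $\mathrm{dist}(\omega,\mathcal O)\le8q^{-5}\sqrt p$, then $\|x\|_2\le\sqrt N/q$ and $\sum_{e\in\mathcal M_i}|\widehat\phi_e(\omega)|\ge p/(6q^4)$ for every $i$.*

*Proof.* The first claim follows from $x_0+8q^{-5}\le1/q$.

At $(x_0\gamma,\mathbf 1)$, the solution of (5) on a line $e$ is

$$y_a=x_0\gamma_a+\tfrac12\delta^2\bar y,\qquad b_{a,l}=(\delta v_l\bar y)_+,\qquad\bar y=\frac{t_0}q\sum_{a\in e}\gamma_a.$$

Therefore

$$\phi_e(x_0\gamma,\mathbf 1)=B\sum_{a\in e}y_a^2+qB\big(1+\tfrac12\delta^2\bar y^2\big)-B\delta t_0\Big|\sum_{a\in e}\gamma_a\Big|.$$

The first two terms have degree at most two in $\gamma$, so they are orthogonal to $\chi_e$.

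For an even integer $S$ we have $\mathbb E[\gamma_1\gamma_2|\gamma_1+\gamma_2+S|]=\mathbb 1\{S=0\}$. Take $S$ to be the sum of the other $q-2$ signs on $e$. Their product is constant on the event $S=0$, which has probability at least $1/q$. On $\mathcal O$ we thus have $|\widehat\phi_e|\ge B\delta t_0/q\ge B/(3q^3)$, and the sum over $\mathcal M_i$ is at least $p/(3q^4)$.

Let $\omega'\in\mathcal O$ be closest to $\omega$. By Cauchy–Schwarz, (7) and (8), for every $\gamma$,

$$\sum_{e\in\mathcal M_i}|\phi_e(\gamma\omega)-\phi_e(\gamma\omega')|\le2\|\omega-\omega'\|\cdot4\sqrt p\le64q^{-5}p\le\frac p{6q^4}.$$

Averaging over $\gamma$ proves the second claim. $\square$

### C.4 MAKING ALL CODEWORDS EQUALLY GOOD

Put $\vartheta=q^{-10}$. With $i$ and $\gamma$ uniform, define

$$\mathcal E(\omega)=\frac{1-\vartheta}2\Big(\|\lambda_J\|_2^2+\mathbb E_\gamma\psi_{\mathrm{Id}}(\gamma\omega)\Big)+\vartheta\,\mathbb E_{i,\gamma}\psi_{\Pi_i}(\gamma\omega).$$

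This function is continuous and invariant under $\omega\mapsto\gamma\omega$. By Lemma C.1 it has a global minimizer $\omega^\sharp=(x^\sharp,\lambda_J^\sharp)$. Comparing $\omega^\sharp$ with a point of $\mathcal O$ and using (8),

$$\frac{1-\vartheta}8\,\mathrm{dist}(\omega^\sharp,\mathcal O)^2\le4\vartheta p.$$

So $\mathrm{dist}(\omega^\sharp,\mathcal O)\le8q^{-5}\sqrt p$. Every $\gamma\omega^\sharp$ is also a global minimizer, and Lemma C.2 applies to all of them.

For $\sigma\in\{\pm1\}^k$, let $c_\sigma$ be the codeword in Lemma D.2. By Hoeffding's inequality, for each $\sigma$ and uniform $\gamma$,

$$\Pr\big(\|H(c_\sigma\circ\gamma\circ x^\sharp)\|_\infty>0.4\big)\le2q^qe^{-0.08q^2}\le q^{-5}.$$

After replacing $\omega^\sharp$ by a suitable $\gamma\omega^\sharp$, we may assume that $\|H(c_\sigma\circ x^\sharp)\|_\infty\le0.4$ for all but a fraction $q^{-5}$ of the $\sigma$. Call these $\sigma$ *good*. By (6), for good $\sigma$ the point $c_\sigma\omega^\sharp$ comes from an admissible $\lambda$ that minimizes both $\Phi$ and $\mathcal E$.

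Let $\varsigma_e\in\{\pm1\}$ be a sign of $\widehat\phi_e(\omega^\sharp)$, and put $F_i=\sum_{e\in\mathcal M_i}\varsigma_e\widehat\phi_e$. Equations (8) and (9) and Lemmas C.2 and D.2 give

$$|F_i|\le4p\ \text{ on }\Theta,\qquad\sigma_iF_i(c_\sigma\omega^\sharp)\ge\frac p{6q^4}.\tag{10}$$

### C.5 THE HARD DISTRIBUTIONS

*Proof of Theorem C.1.* We use Assouad's method. Let $M=k\lfloor d/s\rfloor$ and $\varepsilon=\frac12\min\{1,\sqrt{M/m}\}$. Index $\sigma\in\{\pm1\}^M$ by pairs $(j,i)$ of a block and a direction. The distribution $\mathbb P_\sigma$ picks a uniform block $j$ and then one of three kinds of problem on it.

1. With probability $(1-\vartheta)/2$, it takes the noiseless problem with $G=\mathrm{Id}$, $\beta^*=4\sqrt s$ on $J$ and $\beta^*=0$ elsewhere. Its squared error is $\|\lambda_J\|_2^2$.
2. With probability $(1-\vartheta)/2$, it takes $z_{\mathrm{diag}(\gamma)}$ with $\gamma$ uniform.
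3. With probability $\vartheta$, it draws $i$ uniformly and a sign $\iota$ with mean $\varepsilon\sigma_{j,i}$. It then takes $z_{\Pi_i\mathrm{diag}(\gamma)}$, where $\gamma$ is uniform subject to $\chi_e(\gamma)=-\iota\varsigma_e$ for all $e\in\mathcal M_i$.

In the third case, given $i$ and $\iota$, the restriction of $\gamma$ to a line $e$ has density $1-\iota\varsigma_e\chi_e$ with respect to the uniform law. The conditional mean of $\psi_{\Pi_i}(\gamma\omega)$ is therefore its uniform mean minus $\iota F_i(\omega)$. Writing $\lambda^{(j)}$ and $\omega^{(j)}$ for the parameters on block $j$, we obtain the exact identity

$$s\,\mathcal L_{gen}(\lambda)=\operatorname*{avg}_j\Big[\tfrac{1+\vartheta}2\Phi(\lambda^{(j)})+\mathcal E(\omega^{(j)})\Big]-\vartheta\varepsilon\operatorname*{avg}_{j,i}\sigma_{j,i}F_i(\omega^{(j)}).\tag{11}$$

The bracket is always at least $R_*:=\frac{1+\vartheta}2\min\Phi+\min\mathcal E$. Now draw $\sigma$ uniformly.

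**The best parameter.** On a block whose message is good, use its codeword. On any other block, use the codeword of some good message. Every bracket in (11) then equals $R_*$. By (10),

$$\mathbb E_\sigma\min_\Theta s\,\mathcal L_{gen}\le R_*-\vartheta\varepsilon p\Big(\frac{1-q^{-5}}{6q^4}-4q^{-5}\Big)\le R_*-\frac{\vartheta\varepsilon p}{8q^4}.$$

**The learner.** We may reveal all the auxiliary draws to the learner. Flipping $\sigma_{j,i}$ changes only the law of $\iota$, on an event of probability $\vartheta/M$. The Kullback–Leibler divergence between the two laws of the training set is

$$\frac{m\vartheta}M\,\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le\frac{3m\vartheta\varepsilon^2}M\le\vartheta.$$

By Pinsker's inequality, their total variation distance is at most $q^{-5}$. By (10), the output of any learner satisfies

$$\mathbb E[\sigma_{j,i}F_i(\widehat\omega^{(j)})]\le4pq^{-5}\le\frac p{16q^4}.$$

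Hence $\mathbb E\,s\mathcal L_{gen}(\widehat\lambda)\ge R_*-\vartheta\varepsilon p/(16q^4)$.

Subtracting the two bounds and using $p\ge s/(4q^2)$ gives $\mathfrak M_m\ge\varepsilon/(64q^{16})$. $\square$

*Proof of Corollary 4.1.* Take $C_1$ large and then $C_2\ge C_1^2$ large. Then $r=C_1^2s^2\log d/n\in[r_0,s]$ and $D=C_1^2ds\log d/n$. The upper bound follows from Theorem 3.1 and the boundedness of the loss. For the lower bound it suffices to realize the hard problems with $n$ rows.

The active block can be realized with $s$ rows. On the remaining $n-s\ge n/2$ rows, give the other columns independent random signs, normalized so that $G_{jj}=1$. By Hoeffding's inequality, these columns have coherence at most $\mu$ with probability above $1/2$. A random sign matrix with $C(\rho_\pm)\,l\log d$ or more rows satisfies $\mathrm{SE}(l)$ with probability above $1/2$ (Baraniuk et al., 2008). So some choice of signs puts the problem in $\mathcal P(s,\mu)$.

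The Gram matrix is block diagonal, and the estimator still vanishes outside the active block. All losses are therefore unchanged. $\square$

## D KEY LEMMAS

Both lemmas are standard, and we prove them in the form used above. The first follows Bickel et al. (2009).

**Lemma D.1** (Recovery and sparsity). *For $z\in\mathcal P(s,\mu)$ and $\lambda\in\Theta$, the weighted Lasso is unique, and $h=\widehat\beta-\beta^*$ satisfies*

$$\|h\|_2\le16\lambda_{\min}\sqrt s/\rho_-,\qquad\|h\|_0\le85\kappa s.$$

*Proof.* Scale so that $\lambda_{\min}=1$, and let $S$ be the support of $\beta^*$. Any minimizer satisfies $Gh=\xi-\lambda\circ\zeta$ with $\zeta\in\partial\|\widehat\beta\|_1$. Thus

$$0\le h^\top Gh\le\tfrac{17}8\|h_S\|_1-\tfrac78\|h_{S^c}\|_1.$$

So both $\|h\|_1$ and $h^\top Gh$ are at most $4\sqrt s\|h\|_2$.

Sort the entries of $h$ by magnitude into groups of size $l=\lceil256\kappa s\rceil$. The $\ell_2$-norms of all groups after the first sum to at most $\|h\|_1/\sqrt l\le\|h\|_2/(4\sqrt\kappa)$. The sparse eigenvalue condition then gives

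$$\sqrt{h^\top Gh}\ge\tfrac34\sqrt{\rho_-}\|h\|_2-\frac{\sqrt{\rho_+}}{4\sqrt\kappa}\|h\|_2=\tfrac12\sqrt{\rho_-}\|h\|_2.$$

Hence $\|h\|_2\le16\sqrt s/\rho_-$ and $h^\top Gh\le64s/\rho_-$.

On the support of $\widehat\beta$ we have $|(Gh)_j|\ge7/8$. Any subset $S'$ of this support with $|S'|\le l$ therefore satisfies

$$\tfrac{49}{64}|S'|\le\|(Gh)_{S'}\|_2^2\le\rho_+h^\top Gh\le64\kappa s.$$

It follows that $\|\widehat\beta\|_0\le84\kappa s$. Two minimizers have the same value of $X\widehat\beta$ and differ in at most $168\kappa s$ entries, so they are equal. $\square$

**Lemma D.2** (Reed–Muller code). *Let $q$ be a power of two and $k=\binom{q+\nu-2}{\nu-1}$. There are nonzero $u_1,\dots,u_k\in\mathbb F_q^\nu$ with the following property. For every $\sigma\in\{\pm1\}^k$, some $c_\sigma\in\{\pm1\}^{\mathbb F_q^\nu}$ satisfies $\prod_{a\in e}c_\sigma(a)=\sigma_i$ for every $i$ and every line $e$ with direction $u_i$.*

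*Proof.* The homogeneous polynomials of degree $q-1$ in $\nu$ variables form a space of dimension $k$. Their degree is below $q$, so they are determined by their values. Hence there are points $u_1,\dots,u_k$ at which their values can be prescribed freely. These points are nonzero, since all the polynomials vanish at 0.

The trace $\mathrm{Tr}:\mathbb F_q\to\mathbb F_2$ is additive and onto. Choose such a polynomial $f$ with $(-1)^{\mathrm{Tr}f(u_i)}=\sigma_i$ for all $i$, and put $c_\sigma(a)=(-1)^{\mathrm{Tr}f(a)}$.

The polynomial $t\mapsto f(a+tu_i)$ has degree at most $q-1$, and its coefficient of $t^{q-1}$ is $f(u_i)$. The sum $\sum_{t\in\mathbb F_q}t^j$ equals 0 for $0\le j<q-1$ and equals 1 for $j=q-1$. Therefore $\sum_tf(a+tu_i)=f(u_i)$, and applying the trace proves the claim. $\square$
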